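# Separating Linear-bounded from Simple Flat Rewrite Relations: An $n\log n$ Lower Bound on Open Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear-bounded term rewriting systems were introduced to bring nested function calls into inference from positive examples. We show that this nesting cannot in general be eliminated, even with auxiliary symbols. We construct a terminating, nondeterministic linear-bounded system that uses no argument filtering and whose input-output relation on terms with variables is defined by no simple flat system. Every left-linear or non-duplicating constructor system for this relation needs terms of size $\Omega(n\log n)$ on certain inputs of size $\Theta(n)$, and a flat system attains this bound on those inputs. For left-linear systems without filtering, any larger lower bound, and any separation by a function or on ground terms, would prove $\mathrm{NSPACE}(n)\neq\mathrm{DTIME}(2^{O(n)})$.

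## 1 Introduction

Since the work of Gold [4] and Angluin [1], the study of inference from positive data has looked for classes that are expressive and yet inferable. Shinohara [14] gave a general method for finding such classes, and Krishna Rao applied it to two kinds of term rewriting systems (TRSs). *Simple flat* systems [9] forbid the nesting of defined symbols. *Linear-bounded* systems [10] allow it, but keep outputs no larger than inputs.

The two classes are stated in [10] to be incomparable in expressive power, and finding a common inferable extension is posed there as an open problem. One direction is witnessed by doubling. The witness offered for the other is list reversal, whose usual program is nested. However, reversal becomes simple flat once an auxiliary function is allowed (Example 1). This leaves open whether nesting adds any expressive power. There is an obstacle to answering the question: flat recursion on data of bounded size resembles linear space, nested recursion resembles exponential time [2, 6], and these classes have not been separated.

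In this paper, we obtain an unconditional separation from two features of the framework of [10]: concepts are relations, and examples may contain variables. Our system takes twenty lists of $n$ variables and permutes them, subject to a conjugacy condition. We prove the following.

1. No simple flat system defines this relation, whatever auxiliary symbols it uses. On each sufficiently large input of this form, it either produces a wrong output or misses all but an exponentially small fraction of the right ones.
2. Every left-linear or non-duplicating constructor system for the relation, flat or not, needs terms of size $\Omega(n\log n)$ on these inputs. A flat system achieves $O(n\log n)$ on them.
3. For left-linear linear-bounded systems without filtering, a larger lower bound would prove $\mathrm{NSPACE}(n)\ne\mathrm E$, where $\mathrm E=\mathrm{DTIME}(2^{O(n)})$. So would a separation by a single-valued relation or on ground terms.

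Paterson and Hewitt [12] separated recursion from iteration over uninterpreted data, for iterative programs with a fixed number of registers. Our flat systems have nondeterminism and memory that grows with the input. For cons-free programs, comparing recursion with tail recursion is the open problem of polynomial time versus logarithmic space [7]. The idea of proving an $n\log n$ bound by making a program permute opaque atoms comes from Pippenger [13], whose bound concerns the running time of on-line programs without mutation.

Our main tool is a lower bound for automata over symmetric groups. Lohrey, Rosowski and Zetzsche [11] showed that membership over these groups is NP-complete both for automata and for linear context-free grammars. We show that the two models nevertheless differ in size by a factor $n^{\Omega(n)}$. The plan of cutting accepting paths into product sets and using expansion is familiar from lower bounds for branching programs [8].

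Section 2 fixes the terminology and Section 3 presents the system. Section 4 proves the bound for automata, and Section 5 transfers it to rewriting. Section 6 shows how far the result can be improved, and Section 7 discusses its consequences.

## 2 Preliminaries

We use the standard terminology of rewriting [3]. Signatures are finite and are partitioned into defined symbols and constructors. An *extension* of a signature may add symbols of both kinds. A *constructor term* has no defined symbols, but may contain variables. A *call* (a level 1 term in [10]) is a defined symbol applied to constructor terms. All systems are finite constructor systems, that is, their left-hand sides are calls.

A term is *linear* if no variable occurs in it twice, and a rule is linear if both its sides are. A rule is *non-duplicating* if no variable occurs more often on the right than on the left. Logarithms are to base 2.

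**Definition 1** The set $\mathrm{Out}_R(t)$ of *outputs* of a call $t$ consists of the constructor terms $u$ with $t\Rightarrow_R^*u$. The concept defined by $R$ is the relation $\{(t,u)\mid u\in\mathrm{Out}_R(t)\}$. A system over an extension *defines the same relation* if it has the same outputs on all calls over the signature of $R$.

The *size* $|e|$ of a term counts all its symbol occurrences. Its *weight* $\mathrm{wt}(e)$ counts the occurrences of non-constant constructors. If $\kappa$ is the largest arity, calls and constructor terms satisfy $|e|\le 1+\kappa(\mathrm{wt}(e)+1)$. The *parametric size* $[e]$ is the linear expression obtained by adding to $\mathrm{wt}(e)$ all variable occurrences of $e$. Inequalities between such expressions are required to hold for all non-negative values of the variables.

The definition of linear-boundedness in [10] allows a filter to exclude arguments from the parametric size. We use the case in which nothing is excluded.

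**Definition 2** Given a rule $l\to r$, repeatedly replace a call $u_j$ in the right-hand side by a fresh variable $V_j$, until a constructor term $r'$ remains. The rule is *unfiltered linear-bounded* if the inequalities $[u_j]\ge V_j$ together imply $[l]\ge[r']$ and all the inequalities $[l]\ge[u_j]$. A system has this property if all its rules do.

**Lemma 1** *A rule $l\to r$ is unfiltered linear-bounded if and only if it is non-duplicating and $\mathrm{wt}(l)\ge\mathrm{wt}(r)$.*

*Proof:* The second condition says that $[l]\ge[r]$. Putting $V_j=[u_j]$ for all $j$ makes $[r']=[r]$, so it is necessary. Conversely, the inequalities $[u_j]\ge V_j$ imply by induction that $[u_j]$ is at most the parametric size of the subterm of $r$ that it stands for. Hence they imply $[u_j]\le[r]$ and $[r']\le[r]$. ◇

**Remark 1** If all arguments of $f$ are filtered out, every rule from one call of $f$ to another, or to a constant, is linear-bounded. Such rules simulate Turing machines, so the decidability statement of [10, Theorem 5] fails for arbitrary filters. The resulting separation says nothing about nesting, because these rules contain none.

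**Definition 3** A system is *flat* if no defined symbol occurs below another in its rules. It is *simple flat* if, in addition, $[l]\ge[u_1]+\dots+[u_k]$ for each rule $l\to r$, where $u_1,\dots,u_k$ are the calls occurring in $r$.

**Example 1** The following simple flat system reverses a list.

$$\mathtt{rev}(x)\to\mathtt{acc}(x,\mathtt{nil}),\qquad \mathtt{acc}(\mathtt{nil},y)\to y,$$
$$\mathtt{acc}(\mathtt{cons}(x,z),y)\to\mathtt{acc}(z,\mathtt{cons}(x,y)).$$
◇

Our lower bound applies to the following wider class.

**Definition 4** A system is *oblivious* if at least one of these conditions holds:

(a) it is left-linear;

(b) it is non-duplicating;

(c) it is flat, and no variable occurs more often in a single call of a right-hand side than in the corresponding left-hand side.

Simple flat systems satisfy (c), and unfiltered linear-bounded systems satisfy (b). A *variable map* is a substitution that sends variables to variables.

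**Lemma 2** *Let $e=p\theta$, where $\theta$ is a variable map. Suppose that $F$ is left-linear, or that $F$ is oblivious and $e$ has a defined root and is reachable from a linear call. Then every derivation from $e$ is the image under $\theta$ of a derivation from $p$.*

*Proof:* Whether a linear left-hand side matches a term does not depend on which variables the term contains. This settles the left-linear case. In case (b), rewriting preserves linearity. In case (c), a constructor or variable at the root is never removed, so $e$ is reached by root steps from calls to calls, and these preserve linearity. Thus $e$ is linear in both cases, and $\theta$ merely renames the variables of $p$. ◇

## 3 A Linear-bounded System for Simultaneous Conjugation

The constructors of our system $\mathcal R$ are $\mathtt 0,\mathtt s,\mathtt{nil},\mathtt{cons}$ and a symbol $\langle\cdots\rangle$ of arity 20. The argument positions of this symbol are called *columns* and are named $0,\dots,9,0',\dots,9'$. We begin with the reversal program of [10] and two further list operations.

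$$\begin{aligned}
\mathtt{app}(\mathtt{nil},y)&\to y\\
\mathtt{app}(\mathtt{cons}(x,z),y)&\to\mathtt{cons}(x,\mathtt{app}(z,y))\\
\mathtt{rev}(\mathtt{nil})&\to\mathtt{nil}\\
\mathtt{rev}(\mathtt{cons}(x,z))&\to\mathtt{app}(\mathtt{rev}(z),\mathtt{cons}(x,\mathtt{nil}))\\
\mathtt{rvt}(\mathtt{cons}(x,z))&\to\mathtt{cons}(x,\mathtt{rev}(z))\\
\mathtt{swp}(\mathtt{cons}(x,\mathtt{cons}(y,z)))&\to\mathtt{cons}(y,\mathtt{cons}(x,z))
\end{aligned}$$

Consider the sets of columns $I=\{1',\dots,9'\}$, $J=I\cup\{0,0'\}$ and $M_i=\{i,i'\}$ for $1\le i\le9$. For each of these sets $M$ and each $a\in\{\mathtt{rev},\mathtt{rvt},\mathtt{swp}\}$, there is a rule

$$a_M(\langle x_0,\dots,x_{9'}\rangle)\to\langle e_0,\dots,e_{9'}\rangle,$$

where $e_c=a(x_c)$ for $c\in M$ and $e_c=x_c$ otherwise. The remaining rules are as follows, for each such $a$, each $1\le i\le 9$ and each $h\in\{\mathtt f,\mathtt g\}$.

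$$\begin{aligned}
\mathtt f(x,\mathtt s(y),z,w)&\to a_J(\mathtt f(x,y,\mathtt s(z),a_I(w)))\\
\mathtt g(x,\mathtt s(y),z,w)&\to\mathtt g(x,y,\mathtt s(z),a_{M_i}(w))\\
h(\mathtt s(x),\mathtt 0,z,w)&\to h(x,z,\mathtt 0,w)\\
\mathtt f(x,y,z,w)&\to\mathtt g(x,y,z,w)\\
\mathtt g(x,y,z,w)&\to w
\end{aligned}$$

The first three arguments form a clock, which serves only to ensure termination.

All rules are linear and none increases the weight, so $\mathcal R$ is unfiltered linear-bounded. It terminates by the lexicographic path order [3] with the precedence

$$\mathtt f>\mathtt g>a_M>\mathtt{rvt},\mathtt{swp}>\mathtt{rev}>\mathtt{app}>\text{constructors}.$$

Permutations act on the right and are multiplied from left to right. Let $n\ge2$ and $N=20n$. Let $T$ be the *table* whose columns are lists of length $n$, holding distinct variables $y_1,\dots,y_N$ from left to right. For $\pi\in\mathrm{Sym}(N)$, let $T^\pi$ be the table with $y_j$ in position $j\pi$. The permutations that preserve every column form the subgroup $G=\mathrm{Sym}(n)^{20}$. We write $v_c$ for the component of $v\in G$ in column $c$.

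**Definition 5** Let $t_n=\mathtt f(\mathtt s^{30n}(\mathtt 0),\mathtt 0,\mathtt s^n(\mathtt 0),T)$, and let

$$X_n=\{(\sigma,\tau_1,\dots,\tau_9,\ \sigma,\rho_1,\dots,\rho_9)\in G\mid \rho_i=\sigma^{-1}\tau_i\sigma\text{ for }1\le i\le 9\}.$$

The call $t_n$ is linear and has size $\Theta(n)$. An element of $X_n$ is specified by a free choice of $\sigma,\rho_1,\dots,\rho_9$, so $|X_n|=(n!)^{10}$. Each of its twenty components is determined by the other nineteen.

**Lemma 3** $\mathrm{Out}_{\mathcal R}(t_n)=\{T^x\mid x\in X_n\}$.

*Proof:* The defined symbols other than $\mathtt f$ and $\mathtt g$ denote functions on lists and tables, and their rules preserve denotations. On lists of length $n$, the operations $\mathtt{rev}$, $\mathtt{rvt}$ and $\mathtt{swp}$ are permutations equal to their own inverses.

Until the last rule is used, a reduct of $t_n$ has the form $a^1_J(\cdots a^k_J(h(\cdot,\cdot,\cdot,e))\cdots)$, and the outer symbols cannot be rewritten. Here $e$ denotes the result of applying to $T$ first $a^1_I,\dots,a^k_I$ and then some operations $a_{M_i}$. Let $\tau_i$ be the product of the operations applied to $M_i$, and let $\sigma=a^k\cdots a^1$. In the output, columns $0$ and $0'$ are permuted by $\sigma$, column $i$ by $\tau_i$, and column $i'$ by $a^1\cdots a^k\tau_i\sigma=\sigma^{-1}\tau_i\sigma$.

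Conversely, $\mathtt{rvt}$ followed by $\mathtt{rev}$ moves the first element of a list to its end. A pass of bubble sort can therefore be carried out in at most $3n$ operations, and any permutation in at most $3n^2$. The clock allows any number of operations up to $30n^2$. This suffices for any choice of $\sigma,\tau_1,\dots,\tau_9$. ◇

## 4 Some Properties of Simultaneous Conjugation

In this section, we show that $X_n$ has no small automaton. From now on, $d=\lfloor n/2^{32}\rfloor$, and in this section $n\ge2^{32}$. We make no attempt to optimize constants.

**Definition 6** An *automaton* over $\mathrm{Sym}(N)$ is a finite directed multigraph with an initial state and a final state, the latter having no outgoing edges. Its edges are labelled by arbitrary elements of $\mathrm{Sym}(N)$. It *accepts* the products of the labels along paths from the initial to the final state.

**Definition 7** An element of $X_n$ is *expanding* if, for all $P,Y\subseteq\{1,\dots,n\}$ with $|P|\le2d$ and $|Y|\le4d$, fewer than $7d$ pairs $(i,j)\in\{1,\dots,9\}\times P$ satisfy $j\rho_i\in Y$.

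**Lemma 4** *At most $2^{-d}|X_n|$ elements of $X_n$ are not expanding.*

*Proof:* In a uniformly chosen element, the $\rho_i$ are independent and uniform. We may assume that $|P|=2d$ and $|Y|=4d$. Any given $7d$ of the $18d$ pairs all satisfy $j\rho_i\in Y$ with probability at most $(4d/n)^{7d}$. The probability of not being expanding is therefore at most

$$\Big(\frac{\mathrm en}{2d}\Big)^{2d}\Big(\frac{\mathrm en}{4d}\Big)^{4d}2^{18d}\Big(\frac{4d}n\Big)^{7d}=\Big(\frac{\mathrm e^62^{22}d}{n}\Big)^d\le2^{-d}.$$
◇

By the *rank* of a subgroup $H\le\mathrm{Sym}(n)$ we mean $n$ minus its number of orbits. A group of rank $k$ moves at most $2k$ points. It has at most $n^k$ elements, since $|O|!\le n^{|O|-1}$ for every orbit $O$.

Suppose that $x\in X_n$ has components $\sigma,\tau_i,\rho_i$, and that $xv\in X_n$ as well. Then $\rho_iv_{i'}=(\sigma v_0)^{-1}\tau_iv_i\,\sigma v_0$. Substituting $\tau_i=\sigma\rho_i\sigma^{-1}$ gives

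$$\rho_i^{-1}v_0\,\rho_i=\sigma^{-1}v_i\,\sigma\,v_0\,v_{i'}^{-1}\qquad(1\le i\le9).\tag{1}$$

The next lemma is the central step. It uses (1) to restrict either $\sigma$ or the $\rho_i$.

**Lemma 5** *Let $Z\subseteq X_n$ and $U,W\subseteq G$ satisfy $ZU\subseteq X_n$ and $ZW\subseteq X_n$. Suppose that the group $H$ generated by $\{u_0\mid u\in U\}$ has rank at least $d$, and that $v_0=1$ for all $v\in W$. Then $ZW$ has at most $2^nn^{10n-2d}$ expanding elements.*

*Proof:* Let $K$ be generated by the $v_{i'}$ with $v\in W$ and $1\le i\le9$. Note that multiplication by $v\in W$ does not change the component $\sigma$.

*Case 1: $K$ has rank at least $2d$.* For $x\in Z$ and $v\in W$, equation (1) says that $\sigma v_{i'}\sigma^{-1}=v_i$. Hence the map $\psi(k)=\sigma k\sigma^{-1}$ on $K$ is the same for all $x\in Z$. Since $(jk)\sigma^{-1}=(j\sigma^{-1})\psi(k)$, the permutation $\sigma^{-1}$ is determined by its values at one point of each orbit of $K$. There are thus at most $n^{n-2d}$ choices for $\sigma$. Each occurs in at most $n^{9n}$ elements of $X_n$.

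*Case 2: $K$ has rank less than $2d$.* The set $Y$ of points moved by $K$ has fewer than $4d$ elements. Choose disjoint sets $P_1,\dots,P_b$, each contained in an orbit of $H$ and of size at least two, such that $\sum_k(|P_k|-1)=d$. Their union $P$ has $d+b\le2d$ elements.

Fix $\sigma$. For $v\in U$, the right-hand side of (1) does not involve $\rho_i$. Hence the map $\varphi_i(h)=\rho_i^{-1}h\rho_i$ on $H$ is the same for all $x\in Z$ with this $\sigma$.

Consider an expanding element $xv$, where $x\in Z$ has this $\sigma$ and $v\in W$. Its component in column $i'$ is $\tilde\rho_i=\rho_iv_{i'}$. Call a pair $(i,j)\in\{1,\dots,9\}\times P$ *good* if $j\tilde\rho_i\notin Y$. For a good pair we have $j\tilde\rho_i=j\rho_i$, because $v_{i'}^{-1}$ fixes every point outside $Y$. Consequently, if $h\in H$ and both $(i,j)$ and $(i,jh)$ are good, then

$$(jh)\tilde\rho_i=(j\tilde\rho_i)\varphi_i(h).$$

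So within each of the $9b$ sets $\{i\}\times P_k$, the value $j\tilde\rho_i$ at one good pair determines the values at all good pairs. By expansion there are more than $9(d+b)-7d=9b+2d$ good pairs. Once the set of good pairs is given, at least $2d$ of the $9n$ values $j\tilde\rho_i$ are therefore determined by the rest.

There are at most $n^n$ choices for $\sigma$, at most $2^{18d}\le2^n$ for the set of good pairs, and at most $n^{9n-2d}$ for the remaining values. ◇

**Theorem 1** *If an automaton with $\ell$ edges accepts only elements of $X_n$, then the fraction of $X_n$ that it accepts is at most*

$$2^{-d}+(\ell+1)\,2^{16n}\,n^{-d}.$$

*Proof:* We may assume that something is accepted and that every state lies on an accepting path. For a state $q$, let $A_q$ be the set of products along paths from the initial state to $q$. Let $B_q$ be the set of products along paths from $q$ to the final state. Then $A_qB_q\subseteq X_n$, and so $B_q^{-1}B_q\subseteq G$.

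Let $H_q$ be generated by $\{v_0\mid v\in B_q^{-1}B_q\}$. For any one $b\in B_q$, it is also generated by $\{v_0\mid v\in b^{-1}B_q\}$. At the final state, $H_q$ is trivial.

If $H_q$ has rank less than $d$ at the initial state, the accepted elements have at most $n^d$ different components $\sigma$. There are then at most $n^{9n+d}\le n^{10n-d}$ of them.

Otherwise, every accepting path has an edge $q\xrightarrow{\pi}q'$ such that $H_q$ has rank at least $d$ and $H_{q'}$ has rank less than $d$. The elements accepted through this edge form the set $A_q\pi B_{q'}$. Partition $B_{q'}$ by putting $b$ and $b'$ in the same class when $(b^{-1}b')_0=1$. There are at most $|H_{q'}|\le n^d$ classes. For a class $B$ and an element $b\in B$, put

$$Z=A_q\pi b,\qquad U=(\pi b)^{-1}B_q,\qquad W=b^{-1}B.$$

Since $\pi b\in B_q$, the hypotheses of Lemma 5 hold with $H=H_q$, and $ZW=A_q\pi B$. Summing over the classes, at most $2^nn^{10n-d}$ expanding elements are accepted through the edge.

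In both cases, at most $(\ell+1)2^nn^{10n-d}$ expanding elements are accepted. The result follows from Lemma 4 and from $|X_n|\ge(n/\mathrm e)^{10n}\ge2^{-15n}n^{10n}$. ◇

**Remark 2** Without its clock, $\mathcal R$ describes $X_n$ by the linear grammar $A\to a_IAa_J\mid B$, $\ B\to a_{M_i}B\mid 1$. This grammar has 32 productions for every $n$. By Theorem 1, and by the trivial automaton with one edge per element, the smallest automaton for $X_n$ has $n^{\Theta(n)}$ edges.

## 5 A Lower Bound for Flat Systems

We now turn derivations from $t_n$ into paths of an automaton.

**Definition 8** A derivation is *$S$-bounded* if each of its terms that has a defined root has size at most $S$.

For a flat system started on a call, these terms are themselves calls. The next theorem therefore gives a lower bound on the size of individual redexes in flat systems.

**Theorem 2** *Let $F$ be an oblivious system with $m$ rules, over an extension of the signature of $\mathcal R$ with $\gamma$ symbols in all. Let $n\ge2^{32}$, and suppose that $\mathrm{Out}_F(t_n)\subseteq\mathrm{Out}_{\mathcal R}(t_n)$. Then the fraction of $\mathrm{Out}_{\mathcal R}(t_n)$ that $F$ reaches from $t_n$ by $S$-bounded derivations is at most*

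$$2^{-d}+m\,(\gamma+3)^{3S}\,2^{16n}\,n^{-d}.$$

*Proof:* We may assume that $m\ge1$ and that $S\ge|t_n|$ is an integer.

*The automaton.* A non-final state is a pair $(p,L)$, taken up to renaming. Here $p$ is a linear term with a defined root and size at most $S$, and $L$ is a set of $N$ variables of $p$. The set $L$ marks the occurrences that will reach the output. We list it from left to right as $z_1,\dots,z_N$, and write $T^\pi[L]$ for $T^\pi$ with each $y_j$ replaced by $z_j$. The initial state is $(t_n,\{y_1,\dots,y_N\})$. There are two kinds of edges.

- Suppose that $p\Rightarrow_Fp'\eta$, where $\eta$ is a variable map sending $L'$ onto $L$. Then there is an edge from $(p,L)$ to $(p',L')$. Its label $\pi$ is defined by $z'_{j\pi}\eta=z_j$.
- Suppose that $p\Rightarrow_Fr\Rightarrow_F^*T^\pi[L]$, where $r$ has root $\langle\cdots\rangle$. Then there is an edge labelled $\pi$ from $(p,L)$ to the final state.

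We discard the non-final states that are not reachable from the initial state.

*Only elements of $X_n$ are accepted.* Suppose that a path with product $\alpha$ leads from the initial state to $(p,L)$. Induction on the path gives a variable map $\theta$ such that

$$t_n\Rightarrow_F^*p\theta\quad\text{and}\quad z_{j\alpha}\theta=y_j\text{ for all }j.\tag{2}$$

An edge labelled $\pi$ to the final state then gives $t_n\Rightarrow^*_FT^{\alpha\pi}$. By the hypothesis and Lemma 3, $\alpha\pi\in X_n$.

*Every $S$-bounded derivation is represented.* Consider such a derivation from $t_n$ to $T^x$, and let $e_0,\dots,e_k$ be its terms with a defined root. They form an initial segment, and the next term has root $\langle\cdots\rangle$. Write $e_i=p_i\theta_i$, with $p_i$ linear and $\theta_i$ a variable map.

By Lemma 2, the part of the derivation starting at $e_k$ lifts to $p_k$. The lifted derivation ends in a table whose entries $\theta_k$ maps bijectively to $y_1,\dots,y_N$. Let $L_k$ be the set of these entries.

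For $i<k$, the step from $e_i$ lifts to a step $p_i\Rightarrow_F p_{i+1}\eta_i$, where $\eta_i$ is a variable map and $p_{i+1}\eta_i\theta_i=p_{i+1}\theta_{i+1}$. Working backwards, put $L_i=L_{i+1}\eta_i$. Since $\theta_{i+1}$ maps $L_{i+1}$ bijectively to $\{y_1,\dots,y_N\}$, the map $\eta_i$ is injective on $L_{i+1}$, and $\theta_i$ maps $L_i$ bijectively to the same set. Hence the states $(p_i,L_i)$, followed by the final state, form an accepting path. Its labels record the movement of each $y_j$, so their product is $x$.

*The number of edges.* A non-final state can be written as a string of length at most $S$ over $\gamma+2$ letters, two of which stand for marked and unmarked variables. There are thus at most $(\gamma+3)^S$ such states. An edge of the first kind is determined by its ends, a position and a rule.

A state and a rule give at most one edge of the second kind. Indeed, the rule must be applied at the root, which determines $r$. Suppose that $r$ reduces to two different tables $T^\pi[L]$ and $T^{\pi'}[L]$, and choose a column in which they differ. The columns of $r$ are rewritten independently. So $r$ also reduces to the table that takes this column from $T^{\pi'}[L]$ and all other columns from $T^\pi[L]$. Applying the map $\theta$ of (2), we obtain two outputs of $t_n$ that differ in exactly one column. This is impossible, since each component of an element of $X_n$ is determined by the others.

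The number $\ell$ of edges therefore satisfies

$$\ell+1\le mS(\gamma+3)^{2S}+m(\gamma+3)^S+1\le m(\gamma+3)^{3S},$$

and Theorem 1 applies. ◇

Our main result follows.

**Theorem 3** *For every oblivious system $F$ over an extension of the signature of $\mathcal R$, there is a constant $c>0$ such that, for every sufficiently large $n$, one of the following holds:*

*(a) $F$ gives $t_n$ an output that $\mathcal R$ does not;*

*(b) the $(cn\log n)$-bounded derivations of $F$ from $t_n$ reach at most a fraction $2^{1-d}$ of $\mathrm{Out}_{\mathcal R}(t_n)$.*

*If $F$ is simple flat, the restriction to bounded derivations in (b) can be dropped. In particular, no simple flat system defines the same relation as $\mathcal R$.*

*Proof:* Choose $c$ with $3c\log(\gamma+3)\le2^{-33}$. For $S=cn\log n$, the second summand in Theorem 2 is $n^{-\Omega(n)}$, and so it is eventually below $2^{-d}$.

If $F$ is simple flat, every reduct of $t_n$ with a defined root is a call of weight at most $\mathrm{wt}(t_n)$. Its size is $O(n)$. Hence all derivations from $t_n$ are $(cn\log n)$-bounded when $n$ is large. ◇

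## 6 Limits of the Lower Bound

In this section, we show that the order $n\log n$ is exact for the inputs $t_n$. We then show that stronger separations would settle an open problem of complexity theory.

The *code* of a linear call $p$ is its prefix notation, with every variable written as $*$. A term over the variables of $p$ is coded in prefix notation, with each variable written as the binary number of its place in $p$.

**Lemma 6** *Let $\Gamma$ assign to each linear call $p$ over $\Sigma$ a set of linear constructor terms over $\Sigma$ and the variables of $p$, each of weight at most $\mathrm{wt}(p)$. Let $S(n)$ be $n$ or $n\log(n+1)$. Suppose that a nondeterministic Turing machine, given the code of $p$, works in space $O(S(|p|))$, and that its accepting runs write exactly the codes of the members of $\Gamma(p)$ on a write-only tape.*

*Then there is a flat system $F$ with linear rules, over an extension of $\Sigma$, such that for every call $t$ over $\Sigma$,*

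$$\mathrm{Out}_F(t)=\{u\theta\mid p\text{ is a linear call},\ t=p\theta,\ u\in\Gamma(p)\}\tag{3}$$

*and all reducts of $t$ have size $O(S(|t|))$. If $S(n)=n$, then $F$ can be chosen simple flat.*

*Proof:* Linear rules from calls to calls can implement a nondeterministic machine with a finite control and finitely many stacks. A stack entry is either a new constant, used as a marker, or an *item*. An item is an arbitrary constructor term, and it is never copied. The machine has three phases.

1. It puts the arguments of $t$ on a stack and records the root of $t$. It repeatedly pops a term and chooses between two actions. Either it sets the term aside as an item and records $*$, or it matches and records the root constructor and pushes the arguments. This guesses $p$ and $\theta$ with $t=p\theta$, and leaves the code of $p$ and the items $x\theta$ in order.
2. It simulates the Turing machine. When a constructor is written, it pushes the corresponding marker on an output stack. When the number $i$ is written, it moves the $i$-th item to that stack, under a marker, and leaves a placeholder. It aborts a run that writes more symbols, or a longer or larger variable number, than the code of a term of weight at most $\mathrm{wt}(p)$ over the variables of $p$ can contain.
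3. On acceptance, it empties the other stacks. It then evaluates the prefix notation from right to left to assemble $u\theta$, and a last rule returns this term.

This gives (3). There are always $O(S(|p|))$ entries, and the items have total size $O(|t|)$, which gives the size bound.

Now let $S(n)=n$. Let $\beta$ be the number of non-constant constructors matched so far in phase 1, minus the number assembled so far in phase 3. We claim that there are always at most $C(\beta+1)$ entries, for a constant $C$. In phase 1, at most $\kappa(\beta+1)$ subterms have been exposed, and each accounts for a bounded number of entries. From the end of phase 1 until assembly begins, $\beta=\mathrm{wt}(p)$. During assembly, if $k$ non-constant constructors remain to be assembled, then $k\le\beta$ and there are $O(k+1)$ entries. This proves the claim.

Fix an integer $K>C$. Store each stack as a chain of full blocks of $K$ entries, each block being one constructor of arity $K+1$. Keep the fewer than $K$ remaining entries as arguments of the defined symbol. The total number of blocks is less than $\beta+1$, and hence at most $\beta$. Keep also an argument $\mathtt s^j(\mathtt 0)$, where $j$ is $\beta$ minus the number of blocks.

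Each move involves a bounded number of entries, so it is still implemented by finitely many linear rules. By the choice of $j$, these rules preserve the weight. The last rule has no call on its right-hand side. Hence $F$ is simple flat. ◇

**Theorem 4** *There is a flat system $F$ with linear rules such that, for all $n\ge2$, $\mathrm{Out}_F(t_n)=\mathrm{Out}_{\mathcal R}(t_n)$ and all reducts of $t_n$ have size $O(n\log n)$.*

*Proof:* Let $\Gamma(p)=\mathrm{Out}_{\mathcal R}(p)$ if $p$ is a renaming of some $t_n$, and let $\Gamma(p)$ be empty otherwise. A Turing machine can guess $\sigma,\tau_1,\dots,\tau_9$ and write the corresponding table in space $O(n\log n)$. Since $t_n$ is an instance of $t_{n'}$ only if $n=n'$, Lemma 6 gives the result. ◇

For arbitrary systems we need an evaluation procedure. It combines tabulation, as in Cook [2], with the use of partial values to describe unevaluated subterms [5].

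**Lemma 7** *Let $Q$ be a fixed left-linear, unfiltered linear-bounded system. If a call $t$ has $\nu$ distinct variables, then $\mathrm{Out}_Q(t)$ can be computed in time $(\nu+2)^{O(|t|)}$.*

*Proof:* By Lemma 1, the rules of $Q$ are linear. Add a constructor constant $\bot$, and a rule $f(x_1,\dots,x_k)\to\bot$ for each defined symbol $f$. Let $\mathrm{val}(e)$ be the set of constructor terms reachable from $e$ in the enlarged system when only calls are rewritten. This set is never empty. Moreover, $\mathrm{val}(h(e_1,\dots,e_k))$ is the union of the sets $\mathrm{val}(h(u_1,\dots,u_k))$ with $u_i\in\mathrm{val}(e_i)$. We claim that $\mathrm{Out}_Q(t)$ consists of the $\bot$-free members of $\mathrm{val}(t)$.

Given a derivation of such a member, omit the steps that introduce $\bot$ and leave the corresponding subterms in place. By left-linearity the other steps still apply. They give the same result, since it contains no $\bot$.

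Conversely, for a linear term $p$, the set $\mathrm{val}(p\theta)$ is the union of the sets $\mathrm{val}(p\eta)$ over all $\eta$ with $x\eta\in\mathrm{val}(x\theta)$ for every variable $x$ of $p$. For a rule $l\to r$, any such $\eta$ on the variables of $r$ extends to those of $l$, and the call $l\eta$ rewrites to $r\eta$. Hence $\mathrm{val}(r\theta)\subseteq\mathrm{val}(l\theta)$, and the same inclusion holds in any context. For $u\in\mathrm{Out}_Q(t)$ we obtain $u\in\mathrm{val}(u)\subseteq\mathrm{val}(t)$. This proves the claim.

On calls $e$, the function $\mathrm{val}$ is the least solution of

$$\mathrm{val}(e)=\{\bot\}\cup\bigcup\{\mathrm{val}(r\eta)\mid l\to r\in Q,\ l\eta=e\},$$

where the right-hand sides are evaluated argument by argument. By Lemma 1, only calls and constructor terms of weight at most $\mathrm{wt}(t)$, over the variables of $t$, are needed. There are $(\nu+2)^{O(|t|)}$ of them, and iteration finds the least solution in time polynomial in this number. ◇

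It is known that $\mathrm{NSPACE}(n)\subseteq\mathrm E$, but not whether the inclusion is strict.

**Theorem 5** *Suppose that $\mathrm{NSPACE}(n)=\mathrm E$. Let $Q$ be a left-linear, unfiltered linear-bounded system, and allow auxiliary symbols.*

*(a) A flat system with linear rules defines the same relation as $Q$, with reducts of size $O(n\log n)$ on calls of size at most $n$ over the signature of $Q$.*

*(b) A simple flat system has the same outputs as $Q$ on all ground calls over that signature.*

*(c) If every call has at most one output under $Q$, a simple flat system defines the same relation as $Q$.*

*Proof:* Put $\Gamma(p)=\mathrm{Out}_Q(p)$. By Lemma 1, its members are linear and have weight at most $\mathrm{wt}(p)$. The right-hand side of (3) equals $\mathrm{Out}_Q(t)$. One inclusion holds because rewriting is closed under substitution, and the other follows from Lemma 2. It remains to supply the Turing machines for Lemma 6.

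(a) Pad the codes of the pairs $(p,u)$ with $u\in\Gamma(p)$ to length $\Theta(|p|\log(|p|+1))$. By Lemma 7, the resulting language is in $\mathrm E$, and hence in $\mathrm{NSPACE}(n)$. The machine guesses $u$, verifies it and writes it.

(b) Redefine $\Gamma(p)$ to be empty unless $p$ is ground. Then (3) still gives $\mathrm{Out}_Q(t)$ for ground $t$. The pairs now have codes of length $O(|p|)$, and they form a language in $\mathrm E$ without padding. The machine of (a) therefore runs in linear space.

(c) For a variable $y$ of $p$, identify all the other variables of $p$ with each other. The resulting call has at most two variables, so its output is computable in time $2^{O(|p|)}$. By Lemma 2, this output shows the shape of the output of $p$ and the position of $y$ in it, if any. Repeating this for every $y$ computes the output of $p$ in time $2^{O(|p|)}$. A ground $p$ is evaluated directly.

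Append an end marker to the code of the output. The triples $(p,j,b)$ such that $p$ has an output and the $j$-th letter of its code is $b$, with $j$ in binary, form a language in $\mathrm E$. The machine guesses, verifies and writes the letters one at a time, reusing linear space, and accepts when it verifies the end marker. ◇

## 7 Discussion

We have shown that nesting adds expressive power to size-bounded rewriting, for nondeterministic systems on terms with variables. This has the following consequences for the results of [10].

1. Simple flat systems and unfiltered linear-bounded systems define incomparable classes of relations, even when auxiliary symbols are free. Doubling gives one direction and Theorem 3 gives the other. An inference machine restricted to simple flat conjectures cannot identify the concept defined by $\mathcal R$, whichever functions it invents.
2. The common extension asked for in [10] cannot be obtained by letting the calls of oblivious flat systems grow by a constant factor, or by any factor $o(\log n)$. Adding rules helps little: by Theorem 2, over a fixed signature, a simple flat system that is correct on the single input $t_n$ needs $n^{\Omega(n)}$ rules.
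3. The linear bound on innermost redexes in [10, Theorem 4] cannot be extended to whole terms, even by changing the program. Every unfiltered linear-bounded system for the relation of $\mathcal R$ builds terms of size $\Omega(n\log n)$ from $t_n$.

The lower bound does not cover systems that both copy variables into their calls and test them for equality, since these can use variables as pointers. It also leaves open the comparison for functions and for ground terms. By Theorem 5, a separation in either case, for left-linear unfiltered systems, would separate the context-sensitive languages from $\mathrm E$.

**Open problem:** By Theorem 3, for large $n$, a simple flat system that produces all the outputs of $t_n$ also produces wrong ones. Must the wrong outputs outnumber the right ones by a factor $n^{\Omega(n)}$? This would measure how much a flat conjecture must overgeneralize in order to cover the positive examples.
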